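# Multi-Objective Meta Learning without Convexity: Sharp Convergence Rates for Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based multi-objective meta learning replaces the lower level of a bi-level problem by $K$ steps of an iterative solver. Ye et al. (2021) proved that the Pareto set and Pareto front of the truncated problem converge as $K\to\infty$, assuming strict convexity and giving no rate. In this paper, we show that one arbitrarily small random quadratic term, shared by all objectives, replaces every convexity assumption and also yields a rate. Consider $m$ arbitrary continuous objectives on an arbitrary compact subset of $\mathbb R^n$, with truncation error $\varepsilon_K$. Almost surely, the regularized Pareto sets and fronts converge in the Hausdorff distance, and the sets do so at the rate $\varepsilon_K^{1/\min\{n+2,\,2m\}}$ up to a logarithm. The exponent $1/(2m)$ holds with high probability and with a constant linear in $n$. We prove that the exponent $1/\min\{n+2,2m\}$ is optimal for this regularization for every $n\ge1$ and $m\ge2$.

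## 1. Introduction

A meta learner often has to serve several goals, such as accuracy, robustness and model size. Ye et al. (2021) modeled this situation as a Multi-Objective Bi-Level optimization Problem (MOBLP) and proposed the Multi-Objective Meta Learning (MOML) framework. MOML runs $K$ gradient steps on the Lower-Level (LL) subproblem, so the vector $\varphi$ of Upper-Level (UL) objectives is replaced by an approximation $\varphi_K$.

Their main result, Theorem 2 of that paper, states that the efficient solutions and minimal points of $\varphi_K$ converge to those of $\varphi$ in the Kuratowski–Painlevé sense. It requires a unique LL solution, a convex feasible set, convex $\varphi_K$ and strictly convex $\varphi$. These requirements are severe. As Section 5 explains, symmetries rule out strict convexity in standard applications of MOML. The theorem also does not say how large $K$ should be.

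Convexity cannot simply be deleted, because an arbitrarily small error can create or destroy an entire piece of a nonconvex Pareto set. We show that a small weight decay with a random strength and a random center makes this event unlikely, and we quantify how unlikely.

Our contributions are as follows.

- We prove almost sure Hausdorff convergence of the regularized Pareto sets and fronts, with an explicit non-asymptotic bound (Theorem 2). No convexity, smoothness, growth condition or LL uniqueness is needed.
- We construct a single MOBLP on which the exponent of this bound is attained (Theorem 3).
- We deduce linear convergence of the whole Pareto set under a Polyak–Łojasiewicz (PL) condition at the lower level (Corollary 1).
- For the problem without regularization, we record the exact condition for convergence (Theorem 1). It contains the theorem of Ye et al. as a special case.

## 2. Related Work

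### 2.1 Multi-Objective Bi-Level Optimization

Franceschi et al. (2018) proved convergence of the minimizers of truncated bi-level problems with one objective, and Ye et al. (2021) treated several convex objectives. Later methods include MoCo (Fernando et al., 2023), FORUM (Ye et al., 2024), gMOBA (Yang et al., 2024) and that of Zhang et al. (2026). Their guarantees for nonconvex objectives concern the stationarity of iterates, and do not locate the Pareto set. In this paper, we study the original question of set convergence.

### 2.2 Stability of Multi-Objective Optimization

Qualitative convergence is known for convex problems (Lucchetti & Miglierina, 2004) and for properly quasiconvex ones (Lalitha & Chatterjee, 2012). Without convexity, Nghi et al. (2025) prove upper semicontinuity of the weakly efficient set under linear perturbations, and lower semicontinuity when that set is a single point. Hölder estimates are available under growth conditions (Bednarczuk, 2002) or for nondegenerate semialgebraic data (Jiao et al., 2026).

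The closest results are those of Yu (1992) and Xiang & Zhou (2006). They study solutions that survive all small perturbations, and obtain stability for a residual set of continuous objectives. Theorem 1 belongs to this circle of ideas, and we claim no essential novelty for it. Such Baire category statements provide neither a perturbation that can be sampled nor a rate. To our knowledge, Theorem 2 gives the first two-sided rate for Pareto sets that applies to every continuous problem after a small random perturbation.

Our use of randomness is inspired by the isolation lemma (Mulmuley et al., 1987) and the winner gap of Beier & Vöcking (2006). Smoothed analysis has also been used to count the Pareto optima of discrete linear problems (Moitra & O'Donnell, 2012; Brunsch & Röglin, 2015). Our volume estimate uses the classical Chebyshev scalarization and the change of variables of Minty (1962).

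## 3. The Regularized MOML Framework

In this section, we fix the notation and define the regularized problem.

### 3.1 Notations and Terminologies

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^n$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, where $m\ge2$. The feasible set $\mathcal A$ is nonempty and compact. After rescaling, $\mathcal A\subseteq B$. Both $\le$ and $<$ between vectors are meant in every coordinate.

Let $g:\mathcal A\to\mathbb R^m$ be continuous, and put $\|g\|=\max_x\|g(x)\|_\infty$. A point $x\in\mathcal A$ is

- *weakly efficient* if no $y$ has $g(y)<g(x)$;
- *efficient* if $g(y)\le g(x)$ implies $g(y)=g(x)$;
- *strictly efficient* if $g(y)\le g(x)$ implies $y=x$.

These points form the sets $\operatorname{WEff}g\supseteq\operatorname{Eff}g\supseteq\operatorname{SEff}g$. The Pareto front is $\operatorname{Min}g=g(\operatorname{Eff}g)$. We also define

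$$\Gamma_g(x,y)=\min_i\,(g_i(x)-g_i(y)),\qquad W_\eta(g)=\{x\in\mathcal A:\Gamma_g(x,y)\le\eta\ \text{ for all }y\in\mathcal A\}.$$

Thus $W_\eta(g)$ is the set of $\eta$-approximate weakly efficient points. We measure stability by the nondecreasing function

$$H_g(\varepsilon)=\sup\{\operatorname{dist}(x,\operatorname{Eff}\psi):\ x\in W_{2\varepsilon}(g),\ \psi\text{ continuous},\ \|\psi-g\|\le\varepsilon\}.$$

If $\psi$ is continuous and $\|\psi-g\|\le\varepsilon$, then $W_{2\varepsilon}(g)$ contains both $\operatorname{WEff}\psi$ and $\operatorname{WEff}g$. Therefore

$$d_H(\operatorname{Eff}\psi,\operatorname{Eff}g)\le H_g(\varepsilon),\qquad d_H(\operatorname{Min}\psi,\operatorname{Min}g)\le\varepsilon+w_g(H_g(\varepsilon)).\tag{1}$$

Here $d_H$ is the Hausdorff distance and $w_g$ is the modulus of continuity of $g$ (see Appendix A). The first bound also holds for the weakly efficient sets.

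### 3.2 Formulation

An MOBLP minimizes $F(\omega,\alpha)\in\mathbb R^m$ over $\alpha\in\mathcal A$, subject to $\omega\in\arg\min f(\cdot,\alpha)$. Starting from $\omega_0(\alpha)$, MOML computes

$$\omega_{k+1}(\alpha)=\omega_k(\alpha)-\mu\nabla_\omega f(\omega_k(\alpha),\alpha).$$

Let $\omega^*(\alpha)$ be the LL solution to which these iterates converge. The truncated and exact objectives are

$$\varphi_K(\alpha)=F(\omega_K(\alpha),\alpha),\qquad\varphi(\alpha)=F(\omega^*(\alpha),\alpha).$$

When the LL solution is unique, this is the formulation of Ye et al. Otherwise the solver selects the solution, as in Arbel & Mairal (2022).

Fix any $\sigma>0$. We draw $\theta=(\lambda,b)$ once, uniformly from $\Theta=[\sigma,2\sigma]\times\sigma B$, and put

$$g^\theta(\alpha)=g(\alpha)+\big(\lambda|\alpha|^2+\langle b,\alpha\rangle\big)\mathbf 1.\tag{2}$$

The regularized framework works with $\varphi_K^\theta$ and $\varphi^\theta$. The LL subproblem is unchanged, and each UL gradient gains the term $2\lambda\alpha+b$.

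The added term varies by at most $4\sigma$ on $\mathcal A$, so its cost in objective values is small. Specifically, $\operatorname{Eff}\varphi^\theta\subseteq W_{4\sigma}(\varphi)$, and for every $x\in\mathcal A$ some $y\in\operatorname{Eff}\varphi^\theta$ satisfies $\varphi(y)\le\varphi(x)+4\sigma\mathbf 1$.

## 4. Optimization

In this section, we state our results. Their proofs are in Appendix B. Like the theorem of Ye et al., they concern the solution sets of the truncated problems. They do not assert that a local UL method finds globally efficient points.

### 4.1 Lower-Level Condition

We make one assumption.

**Assumption 1.** Each $\varphi_K$ is continuous, and $\varepsilon_K:=\|\varphi_K-\varphi\|\to0$.

It holds in the setting of Ye et al., where $F$ is Lipschitz in $\omega$ and $\omega_K\to\omega^*$ uniformly. By a standard argument (Polyak, 1963; Karimi et al., 2016), it also covers nonconvex LL subproblems with many solutions.

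**Proposition 1.** *Let $F$, $\nabla_\omega f$ and $\omega_0$ be continuous. Let $F$ and $\nabla_\omega f$ be Lipschitz in $\omega$, uniformly in $\alpha$, the latter with constant $L_f$. Suppose that the PL inequality*

$$|\nabla_\omega f(\omega,\alpha)|^2\ge2\nu\big(f(\omega,\alpha)-\inf f(\cdot,\alpha)\big)$$

*holds with $0<\nu\le L_f$, and let $0<\mu<1/L_f$. Then Assumption 1 holds with $\varepsilon_K\le C_0\rho^K$, where $\rho=\sqrt{1-\mu\nu}$ and $C_0$ is a constant.*

### 4.2 Convergence Analysis

We first describe what happens without regularization.

**Theorem 1.** *For a continuous $g:\mathcal A\to\mathbb R^m$, the following are equivalent.*

*(a) $\operatorname{SEff}g$ is dense in $\operatorname{WEff}g$.*

*(b) $H_g(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(c) $d_H(\operatorname{Eff}\psi_K,\operatorname{Eff}g)\to0$ whenever continuous maps $\psi_K$ converge uniformly to $g$.*

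If $\mathcal A$ is convex and every $\varphi_i$ is strictly convex, taking midpoints shows that $\operatorname{SEff}\varphi=\operatorname{WEff}\varphi$, a closed set. Theorem 1 and (1) then give both conclusions of Ye et al., without convexity of $\varphi_K$.

Condition (a) can fail in very simple problems. Take $\mathcal A=[-1,1]$, $f=\omega^2/2$, $\omega_0=1$, $\mu=3/2$ and $F=\omega\alpha\mathbf 1$. Then $\operatorname{Eff}\varphi_K$ alternates between $\{-1\}$ and $\{1\}$, while $\operatorname{Eff}\varphi=\mathcal A$.

Our main result is that regularization restores convergence for every problem, with a universal rate. Put

$$q=\min\{n+2,\,2m\},\qquad M=\max_i\,(\max\varphi_i-\min\varphi_i).$$

**Theorem 2.** *Let $\varphi:\mathcal A\to\mathbb R^m$ be continuous.*

*(a) For all $\varepsilon,\delta>0$, we have $H_{\varphi^\theta}(\varepsilon)\le\delta$ outside an event of probability at most*

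$$\frac{15000\,n^2\varepsilon}{\sigma\delta^2}\,\min\left\{\Big(1+\frac3\delta\Big)^{n},\ \Big(1+\frac{27n^2M}{\sigma\delta^2}\Big)^{m-1}\right\}.\tag{3}$$

*(b) Almost surely, $H_{\varphi^\theta}(\varepsilon)=O\big((\varepsilon\log^2(1/\varepsilon))^{1/q}\big)$ as $\varepsilon\to0$. Hence, under Assumption 1, almost surely*

$$d_H(\operatorname{Eff}\varphi_K^\theta,\operatorname{Eff}\varphi^\theta)=O\big((\varepsilon_K\log^2(1/\varepsilon_K))^{1/q}\big),\qquad d_H(\operatorname{Min}\varphi_K^\theta,\operatorname{Min}\varphi^\theta)\to0.$$

*(c) If $\mathcal A$ is convex and each $\varphi_i$ extends to a function on $\mathbb R^n$ with Lipschitz gradient, then (b) holds with $\min\{n+2,m+1\}$ in place of $q$.*

The constant in (b) depends on $\theta$. The exceptional events do not depend on the approximations, so one draw of $\theta$ works for all approximations of $\varphi$ at once. If $\varphi$ is Lipschitz, (1) shows that the fronts converge at the same rate as the sets.

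**Corollary 1.** *Under Assumption 1, for each $K$ with $\varepsilon_K>0$ and each $\xi\in(0,1)$, with probability at least $1-\xi$,*

$$d_H(\operatorname{Eff}\varphi_K^\theta,\operatorname{Eff}\varphi^\theta)\le26\,n\sqrt{1+M/\sigma}\,\left(\frac{\varepsilon_K}{\xi(\sigma+M)}\right)^{1/(2m)}.$$

*In the setting of Proposition 1, the right side is at most $\delta$ as soon as*

$$K\ge\frac1{\log(1/\rho)}\left(2m\log\frac{26n\sqrt{1+M/\sigma}}{\delta}+\log\frac{C_0}{\xi(\sigma+M)}\right).$$

So the required number of LL steps grows only logarithmically in $n$ and in $1/\sigma$.

### 4.3 Optimality of the Exponent

**Theorem 3.** *For every $n\ge1$ and $m\ge2$, there is an MOBLP on $\mathcal A=B$ with the following properties. The LL objective is $f=\omega^2/2$, the map $F$ is continuous and Lipschitz in $\omega$, and $\varepsilon_K\le2^{-K}$. For $\sigma=1$, with probability at least $1/2$,*

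$$\limsup_{K\to\infty}\ d_H(\operatorname{Eff}\varphi_K^\theta,\operatorname{Eff}\varphi^\theta)^{1/K}=2^{-1/q}.$$

Thus the exponent $1/q$ in Theorem 2(b) cannot be increased, even with a strongly convex lower level. We do not claim that the exponent in Theorem 2(c) is optimal. Appendix C shows that convergence itself can fail if only one of $\lambda$ and $b$ is random.

## 5. Use Cases

In this section, we revisit applications considered by Ye et al. In each of them Assumption 1 remains a hypothesis on the LL solver, and we do not verify it for deep networks.

### 5.1 Few-Shot Learning

Suppose that $\alpha$ enters only as the initialization, $\omega_0(\alpha)=\alpha$. If the LL solution is unique, then $\varphi$ is constant, so it is not strictly convex. The meaningful case has many LL solutions, and Corollary 1 covers it under the hypotheses of Proposition 1. With accuracy and robustness as the two objectives, the exponent is at least $1/4$, whatever the number of parameters.

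### 5.2 Neural Architecture Search

The architecture enters through a softmax on each edge. Adding a constant to all logits of one edge changes no objective, so no interior point of $\mathcal A$ is strictly efficient. Theorem 2 is unaffected by this symmetry. For accuracy, robustness and size, it gives an exponent of at least $1/6$.

### 5.3 Multi-Task Learning

Here $\alpha$ lists the weights of the $m$ training losses. Since $\omega^*(t\alpha)=\omega^*(\alpha)$ for $t>0$, strict convexity fails again. Suppose that the weights are bounded away from zero, the training losses are smooth and strongly convex, and the validation losses are Lipschitz. Then Proposition 1 applies, and the regularized Pareto sets converge linearly, with $q=m+2$.

## 6. Conclusions

A small random quadratic term makes the Pareto set of any continuous multi-objective problem on a compact set Hölder stable, and $1/\min\{n+2,2m\}$ is the critical exponent. This gives set convergence for MOML without convexity or LL uniqueness, together with an explicit truncation depth. The optimal exponent for smooth objectives remains to be determined.

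# Appendix

## A. Additional Definitions

For nonempty bounded sets $S$ and $T$, the Hausdorff distance is

$$d_H(S,T)=\max\Big\{\sup_{x\in S}\operatorname{dist}(x,T),\ \sup_{y\in T}\operatorname{dist}(y,S)\Big\}.$$

We use $|\cdot|$ in $\mathbb R^n$ and $\|\cdot\|_\infty$ in $\mathbb R^m$. For nonempty subsets of a fixed compact set, $d_H(S_K,S)\to0$ is equivalent to Kuratowski–Painlevé convergence of $S_K$ to the closure of $S$. The modulus of continuity of $g$ is $w_g(t)=\max_{|x-y|\le t}\|g(x)-g(y)\|_\infty$.

We use two standard facts.

- **Domination.** For continuous $g$ and $x\in\mathcal A$, some $y\in\operatorname{Eff}g$ satisfies $g(y)\le g(x)$. Indeed, any minimizer of $\sum_i g_i$ over $\{g\le g(x)\}$ will do.
- **Isodiametric inequality.** A compact subset of $\mathbb R^n$ of diameter at most $2r$ has volume at most $\operatorname{vol}(rB)$.

## B. Proofs of Theorems in Section 4

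### B.1 Proof of Proposition 1

Let $E_k=f(\omega_k(\alpha),\alpha)-\inf f(\cdot,\alpha)$. The PL inequality and continuity bound $E_0$ uniformly on $\mathcal A$. The descent lemma gives

$$E_{k+1}\le E_k-\tfrac\mu2|\nabla_\omega f(\omega_k,\alpha)|^2\le\rho^2E_k.$$

Since $E_{k+1}\ge0$, it follows that $|\omega_{k+1}-\omega_k|^2\le2\mu E_k\le2\mu E_0\rho^{2k}$. So the continuous maps $\omega_K$ converge uniformly at the rate $O(\rho^K)$, and their limit is an LL solution. The Lipschitz property of $F$ finishes the proof. ∎

### B.2 Proof of Theorem 1

**(a) ⇒ (b).** Suppose that (b) fails. Then there are $\delta>0$, $\eta_k\to0$, $x_k\in W_{2\eta_k}(g)$ and continuous $\psi_k$ with $\|\psi_k-g\|\le\eta_k$ and $\operatorname{dist}(x_k,\operatorname{Eff}\psi_k)>\delta$. Along a subsequence, $x_k\to x\in\operatorname{WEff}g$.

Choose $x'\in\operatorname{SEff}g$ with $|x'-x|<\delta/2$, and $y_k\in\operatorname{Eff}\psi_k$ with $\psi_k(y_k)\le\psi_k(x')$. Every cluster point $y$ of $(y_k)$ satisfies $g(y)\le g(x')$, so $y_k\to x'$. Hence $|x_k-y_k|<\delta$ eventually, a contradiction.

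**(b) ⇒ (c).** This follows from (1).

**(c) ⇒ (a).** Write $C(x)=\{y:g(y)\le g(x)\}$. Let $U$ be open in $\mathcal A$ and contain a point $x\in\operatorname{WEff}g$. We claim that there is an open $U'$ of arbitrarily small diameter that meets $\operatorname{WEff}g$ and satisfies $C(y)\subseteq U$ for all $y\in\overline{U'}$.

The point $x$ is efficient for $g+K^{-1}|\cdot-x|\mathbf 1$. By (c), it lies in the closure of $\operatorname{Eff}g$. Applying (c) again, for large $K$ the map $\psi=g-K^{-1}|\cdot-x|\mathbf 1$ has an efficient point $x_1$ as close to $x$ as we wish.

Every $y\in C(x_1)$ has $|y-x|\le|x_1-x|$, since otherwise $\psi(y)<\psi(x_1)$. So we may assume $C(x_1)\subseteq U$. Pick $x_2\in C(x_1)\cap\operatorname{Eff}g$. Then $C(x_2)\subseteq U$, and by compactness $C(y)\subseteq U$ for all $y$ near $x_2$. A small ball around $x_2$ proves the claim.

Iterating the claim gives open sets $U=U_0\supseteq\overline{U_1}\supseteq U_1\supseteq\overline{U_2}\supseteq\cdots$ whose diameters tend to zero. Their common point $x_\infty$ satisfies $C(x_\infty)\subseteq\bigcap_kU_k=\{x_\infty\}$. So $U$ contains a strictly efficient point. ∎

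### B.3 Proof of Theorem 2

Dividing the objectives by $\sigma$, we assume $\sigma=1$. Put $Q=(1+1/n)B$.

The idea is that instability near a point $z$ requires a near tie between points close to $z$ and points farther away. Adding a multiple of $|\cdot-z|^2$ breaks the tie and stays within the family (2). So near ties at $z$ are much rarer than efficient points near $z$. The next two lemmas bound how often the latter occur.

**Lemma 1.** *Let $u:\mathcal A\to\mathbb R$ be continuous, $0<r\le2$ and $\eta=2r^2/(3n^2)$. Let $X(b)$ be the set of points that minimize $u+\langle b,\cdot\rangle$ on $\mathcal A$ to within $\eta$. Then*

$$\int_Q\operatorname{vol}(X(b)+rB)\,db\le e^2\operatorname{vol}(Q)\operatorname{vol}(rB).$$

*Proof.* The integral is the volume of the compact set $T=\{(b,z):b\in Q,\ z\in X(b)+rB\}$. If $x\in X(b)$ and $x'\in X(b')$, adding the two optimality inequalities gives $\langle b-b',x-x'\rangle\le2\eta$. Hence any two points of $T$ satisfy

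$$\langle b-b',z-z'\rangle\le2\eta+2r|b-b'|.$$

Apply the volume-preserving map $(b,z)\mapsto(b,w)$ with $w=z-3nb$. If two points of $T$ have the same $w$, then $t=|b-b'|$ satisfies $3nt^2\le2\eta+2rt$. Therefore

$$t\le\frac{2r}{3n}+\frac\eta r=\frac{2r}{3n}\Big(1+\frac1n\Big).$$

By the isodiametric inequality, each slice with fixed $w$ has volume at most $e(3n)^{-n}\operatorname{vol}(rB)$. Since $|z|\le3$, the variable $w$ lies in $3n(1+1/n)Q$, whose volume is at most $e(3n)^n\operatorname{vol}(Q)$. Multiplying the two bounds proves the lemma. ∎

**Lemma 2.** *Let $\mathcal N(r)=\min\{(1+1/r)^n,\ (1+3n^2M/r^2)^{m-1}\}$. For every $\lambda$ and every $0<r\le2$,*

$$\int_Q\operatorname{vol}\big(\operatorname{WEff}\varphi^{(\lambda,b)}+rB\big)\,db\le e^2\,\mathcal N(r)\operatorname{vol}(Q)\operatorname{vol}(rB).$$

*Proof.* The map $\theta\mapsto\operatorname{WEff}\varphi^\theta$ has a closed graph, so the integrand is measurable. The bound with $(1+1/r)^n$ follows from $\mathcal A\subseteq B$.

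For the other bound, define for $a\in\mathbb R^m$

$$u_a(y)=\max_i\,(\varphi_i(y)-a_i)+\lambda|y|^2.$$

Let $x\in\operatorname{WEff}\varphi^{(\lambda,b)}$, and set $a_i=\varphi_i(x)-\varphi_m(x)$. For every $y$, some coordinate of $\varphi^{(\lambda,b)}$ is at least as large at $y$ as at $x$. This says that $x$ minimizes $u_a+\langle b,\cdot\rangle$.

We have $a_m=0$, and each other $a_i$ lies in a fixed interval of length at most $2M$. Round these coordinates down to a grid of step $\eta=2r^2/(3n^2)$ starting at the left endpoint, and call the result $a'$. Then $0\le u_{a'}-u_a\le\eta$, so $x$ minimizes $u_{a'}+\langle b,\cdot\rangle$ to within $\eta$. There are at most $(1+2M/\eta)^{m-1}$ grid points. Summing Lemma 1 over them gives the result. ∎

**Proof of (a).** Since $H\le2$, we may assume $\delta<2$. Put $r=\delta/3$ and $r'=(1+1/n)r$. For $z\in\mathbb R^n$ and $\theta\in\mathbb R^{n+1}$, define the gap

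$$D(z,\theta)=\inf_{x\in\mathcal A,\ |x-z|<r}\ \ \max_{y\in\mathcal A,\ |y-z|\ge r'}\Gamma_{\varphi^\theta}(x,y),$$

where $\inf\emptyset=+\infty$ and $\max\emptyset=-\infty$. As an infimum of upper semicontinuous functions of $(z,\theta)$, it is Borel measurable. It has three properties.

*(i) If $\psi$ is continuous, $\|\psi-\varphi^\theta\|\le\eta$ and $D(z,\theta)<-2\eta$, then $\operatorname{dist}(z,\operatorname{Eff}\psi)<r'$.*

Indeed, some $x$ has $\Gamma_{\varphi^\theta}(x,y)<-2\eta$ for all $y$ with $|y-z|\ge r'$. Take $y\in\operatorname{Eff}\psi$ with $\psi(y)\le\psi(x)$. Then $\Gamma_{\varphi^\theta}(x,y)\ge-2\eta$, so $|y-z|<r'$.

*(ii) If $H_{\varphi^\theta}(\varepsilon)>\delta$, then $|D(z,\theta)|\le2\varepsilon$ for all $z$ in some open ball of radius $r$.*

Indeed, there are $x\in W_{2\varepsilon}(\varphi^\theta)$ and a continuous $\psi$ with $\|\psi-\varphi^\theta\|\le\varepsilon$ and $\operatorname{dist}(x,\operatorname{Eff}\psi)>3r$. Let $|z-x|<r$. Using $x$ in the infimum gives $D(z,\theta)\le2\varepsilon$. Since $\operatorname{dist}(z,\operatorname{Eff}\psi)>2r\ge r'$, property (i) gives $D(z,\theta)\ge-2\varepsilon$.

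*(iii) For $v_z=(1,-2z)$ and $t\ge0$, we have $D(z,\theta+tv_z)\le D(z,\theta)-2tr^2/n$.*

Indeed, the shift adds $t|\cdot-z|^2$ and a constant to every objective. Each $\Gamma(x,y)$ in the definition of $D$ therefore drops by at least $t(r'^2-r^2)\ge2tr^2/n$.

Now put

$$T_z=\{\theta\in\Theta:|D(z,\theta)|\le2\varepsilon\},\qquad h=\frac{3n\varepsilon}{r^2},\qquad J=\Big\lfloor\frac1{4nh}\Big\rfloor.$$

If $J=0$, then (3) exceeds one and there is nothing to prove. Otherwise $1/J\le24n^2\varepsilon/r^2$.

By (iii), a shift by $hv_z$ lowers $D$ by at least $6\varepsilon$. So the translates $T_z+jhv_z$, for $j=1,\dots,J$, are pairwise disjoint, and $D(z,\cdot)<0$ on each of them. If $T_z\ne\emptyset$, then $|z|\le2$, so these translates lie in $\Theta'=[1,9/4]\times Q$. Property (i) with $\eta=0$ now gives

$$J\operatorname{vol}(T_z)\le\operatorname{vol}\{\theta\in\Theta':\operatorname{dist}(z,\operatorname{WEff}\varphi^\theta)\le r'\}.$$

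Integrate over $z$ and apply Fubini's theorem and Lemma 2. We have $\operatorname{vol}(\Theta')\le\frac{5e}4\operatorname{vol}(\Theta)$, $\operatorname{vol}(r'B)\le e\operatorname{vol}(rB)$ and $\mathcal N(r')\le\mathcal N(r)$. Hence

$$\mathbb E_\theta\operatorname{vol}\{z:|D(z,\theta)|\le2\varepsilon\}\le\frac{30e^4n^2\varepsilon}{r^2}\,\mathcal N(r)\operatorname{vol}(rB).$$

By (ii), the volume inside the expectation is at least $\operatorname{vol}(rB)$ whenever $H_{\varphi^\theta}(\varepsilon)>\delta$. Markov's inequality yields (3), because $r=\delta/3$ and $270e^4<15000$.

**Proof of (b).** For $\delta\le1$, the bound (3) is at most $C\varepsilon\delta^{-q}$. Take $\varepsilon=2^{-j}$ and $\delta=(j^22^{-j})^{1/q}$. The resulting probabilities are summable in $j$. The Borel–Cantelli lemma and the monotonicity of $H$ give the first claim. The others follow from (1), since $\|\varphi_K^\theta-\varphi^\theta\|=\varepsilon_K$.

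**Proof of (c).** It suffices to prove Lemma 2 with $Cr^{-(m-1)}$ in place of $\mathcal N(r)$, uniformly for $\lambda\in[1,9/4]$. Below, $C$ denotes constants independent of $r$ and $\lambda$. For $\pi$ in the probability simplex, put $G_\pi(x)=\sum_i\pi_i\nabla\varphi_i(x)+2\lambda x$.

If $x\in\operatorname{WEff}\varphi^{(\lambda,b)}$, then $\max_\pi\langle G_\pi(x)+b,y-x\rangle\ge0$ for all $y\in\mathcal A$. By the minimax theorem, one $\pi$ works for all $y$. Equivalently, $x=\Pi(x-G_\pi(x)-b)$, where $\Pi$ is the projection onto $\mathcal A$.

Fix an $r$-net of the simplex with at most $Cr^{-(m-1)}$ points, and let $\pi'$ be a net point within $r$ of $\pi$. If $b\in Q$ and $|z-x|\le r$, then $w=z-G_{\pi'}(z)-b$ satisfies $|w|\le C$ and $|z-\Pi(w)|\le Cr$. For fixed $\pi'$, the map $(z,b)\mapsto(z,w)$ preserves volume. So each net point contributes at most $Cr^n$ to the integral in Lemma 2. ∎

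### B.4 Proof of Corollary 1

For $\delta\le2$, the bound (3) is at most

$$\frac{556\,\varepsilon}{\sigma+M}\left(\frac{27n^2(1+M/\sigma)}{\delta^2}\right)^m.$$

Take $\varepsilon=\varepsilon_K$, set this expression equal to $\xi$, and solve for $\delta$. If $\delta>2$, the claim is trivial. Otherwise it follows from (1) and $\sqrt{27}\cdot556^{1/(2m)}<26$. The bound on $K$ follows from $\varepsilon_K\le C_0\rho^K$. ∎

### B.5 Proof of Theorem 3

We construct continuous maps $\varphi:B\to\mathbb R^m$ and $\chi:B\to[0,1]$, and set

$$F(\omega,\alpha)=\varphi(\alpha)+\omega\chi(\alpha)\mathbf 1,\qquad f=\omega^2/2,\qquad\omega_0=1,\qquad\mu=1/2.$$

Then $\varphi_K=\varphi+2^{-K}\chi\mathbf 1$, and Theorem 2(b) gives the upper bound on the limit superior. Up to a constant, the regularizer is $\lambda|\cdot-c|^2$, where $\lambda\in[1,2]$ and $c=-b/(2\lambda)$. The point $c$ has a density and lies in $\frac12B$.

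The construction proceeds in stages $j=1,2,\dots$. Each stage defines $\varphi$ and $\chi$ on finitely many disjoint closed balls, and both maps vanish outside all the balls. A stage creates many mutually incomparable pairs of candidate solutions, so that some pair is likely to be almost tied.

Fix a stage. It uses a large integer $\ell$, specified in Step 4, and the parameters

$$s=2^{-\ell},\quad L=\ell^2,\quad d=q-2,\quad N=2^{d(L-1)},\quad\beta=ns^24^{-L},\quad\Delta=\frac{s2^{-L}}{L+2}.$$

Let $K$ be the largest integer for which $\gamma:=s2^{-K}\ge16\beta/N$. Then $K=qL+O(\ell)$, and $\gamma\le\beta$ once $N\ge32$.

**Step 1: scalar problems with separated minimizers.** Let $\mathcal D=\{0,1\}^d\times\{0\}^{n-d}$. A *word* is an element $p$ of $\mathcal D^{L-1}$, so there are $N$ words. Each word gives two *sheets* $p0,p1\in\mathcal D^L$, obtained by appending $0$ or $(1,0,\dots,0)$. For a sheet $o$, define

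$$\Lambda_k(o)=s2^{-k}(2\mathbb Z^n+o_k),\qquad g_o=\sum_{k=1}^L\operatorname{dist}(\cdot,\Lambda_k(o))^2,$$

$$G_o=g_o+\lambda|\cdot-c|^2,\qquad V_o=\min_{\mathbb R^n}G_o.$$

The $k$th term of $g_o$ lies in $[0,ns^24^{-k}]$. Hence $0\le g_o\le ns^2/3$ and $|V_{p0}-V_{p1}|\le\beta$. Moreover,

$$|V_o-V_{o'}|\le\tfrac43ns^24^{-k}\quad\text{if $o$ and $o'$ first differ at position $k$.}\tag{4}$$

We claim that minimizers $x$ of $G_o$ and $x'$ of $G_{o'}$ are at least $\Delta$ apart when $o\ne o'$. Let $w_k$ be a nearest point of $\Lambda_k(o)$ to $x$. The quadratic $\sum_k|\cdot-w_k|^2+\lambda|\cdot-c|^2$ lies above $G_o$ and agrees with it at $x$. So $x$ minimizes this quadratic, which gives

$$(L+\lambda)x=\lambda c+\sum_kw_k.$$

This holds for every choice of nearest points, so they are unique. Define $w'_k$ likewise for $x'$ and $o'$. Both sums lie in $s2^{-L}\mathbb Z^n$, so the claim follows if they differ.

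Suppose that the sums agree, so that $x=x'$. Let $k$ be the last position with $o_k\ne o'_k$. For $i>k$, uniqueness gives $w_i=w_i'$. The lattice $s2^{1-k}\mathbb Z^n$ contains $w_i-w_i'$ for every $i<k$, but does not contain $w_k-w_k'$. So the sums differ, a contradiction.

For $0<\kappa\le\gamma/4$, let $Y_o=\{G_o\le V_o+\kappa\}$. Since $V_o\le g_o(c)\le ns^2/3$, we have $Y_o\subseteq c+s\sqrt nB$. By the claim and the compactness of $\Theta$, we can fix $\kappa$ so small that

$$\operatorname{dist}(Y_o,Y_{o'})\ge\Delta/2\quad\text{for all }\theta\in\Theta\text{ and all }o\ne o'.\tag{5}$$

**Step 2: near ties.** We give each sheet an offset, with $\tau_{p0}=0$ and $\tau_{p1}\in[-2\beta,2\beta]$. Call a word $p$ *critical* for $\theta$ if

$$\operatorname{dist}(c,Y_{p1})\ge\Delta/4\qquad\text{and}\qquad\gamma/4\le V_{p0}-V_{p1}-\tau_{p1}\le3\gamma/4.\tag{6}$$

Fix $\theta$. By (5), the first condition fails for at most one word. If the $\tau_{p1}$ are drawn independently and uniformly, the second holds for each word independently, with probability $\gamma/(8\beta)\ge2/N$. So the probability that no word is critical is at most $(1-2/N)^{N-1}\le1/4$. By Fubini's theorem, we can fix the offsets so that a critical word exists with probability at least $3/4$ over $\theta$.

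**Step 3: positions in the objective space.** Since $d\le2(m-1)$, there is an injection $\iota:\mathcal D\to\{0,1,2,3\}^{m-1}$. Let $v=(1,0,\dots,0,-1)\in\mathbb R^m$, and put

$$a_p=\sum_{k=1}^{L-1}(L-k)4^{-k}\iota(p_k),\qquad u_p=sv+3mns^2\Big(a_p,\ -\sum_i(a_p)_i\Big).$$

If $p$ and $p'$ first differ at position $k$, then

$$\|a_p-a_{p'}\|_\infty\ge(L-k)4^{-k}-3(L-k-1)\sum_{i>k}4^{-i}=4^{-k}.$$

The coordinates of $u_{p'}-u_p$ sum to zero, so the largest of them is at least $\|u_{p'}-u_p\|_\infty/m$. Thus

$$\max_i\,(u_{p'}-u_p)_i\ge3ns^24^{-k}.\tag{7}$$

**Step 4: definition of $\varphi$ and $\chi$.** Choose $0<\zeta\le\Delta/16$ so small that, for all $o$ and $\theta$, both $g_o$ and $G_o$ vary by at most $\kappa/4$ between points of $B$ at distance at most $\zeta$. Let $U$ be the interior of $B$ with the balls of all earlier stages removed.

Choose pairwise disjoint finite sets $X_o\subset U$, one for each sheet, each $\zeta$-dense in $U$. Around their points, place disjoint closed balls in $U$ of radius at most $\zeta$. Make them so small that $c$ lies in their union with probability at most $2^{-j-3}$. The *core* of a ball is the concentric ball of half the radius.

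Let $o$ be a sheet with word $p$, and let $x\in X_o$. Put $P_x=u_p+(g_o(x)+\tau_o)\mathbf 1$. On the ball around $x$, we let $\varphi$ interpolate linearly in the radius between three values: $P_x$ at the center, the coordinatewise positive part of $P_x$ on the boundary of the core, and $0$ on the boundary of the ball. Thus $\varphi\ge P_x$ on the core and $\varphi\ge0$ on the rest of the ball.

If $o=p0$, we set $\chi=0$ on the ball. If $o=p1$, we set $\chi=s$ on the core and let it decrease radially to $0$ on the boundary of the ball.

We take $\ell$ so large that the following hold.

- $N\ge32$, and $\|u_p-sv\|_\infty+4ns^2\le s/4$ for all $p$. This is possible because the left side is $O(s^2L)$.
- $c+2s\sqrt nB\subseteq U$ with probability at least $3/4$. This is possible because the earlier balls form a compact set that contains $c$ with probability at most $1/8$.
- If $j>1$, then $2s\le\zeta_{\rm prev}^2$, where $\zeta_{\rm prev}$ belongs to the previous stage.

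A stage contributes continuous maps of norm at most $2s$, and $s$ shrinks by a factor of at least $32$ from each stage to the next. So $\varphi$ and $\chi$ are continuous.

**Step 5: an efficient point that truncation destroys.** With probability at least $1/2$, we have $c+2s\sqrt nB\subseteq U$ and some word $p$ is critical. Fix such $\theta$ and $p$, and write

$$\Phi=\varphi+\lambda|\cdot-c|^2\mathbf 1,\qquad\Phi'=\Phi+2^{-K}\chi\mathbf 1.$$

For each sheet $o$, choose $x_o\in X_o$ within $\zeta$ of a minimizer of $G_o$. If $o$ has word $p'$ and $y$ lies in a core of $o$, then

$$\Phi(x_o)\le u_{p'}+(V_o+\tau_o+\kappa/4)\mathbf 1,\qquad\Phi(y)\ge u_{p'}+(G_o(y)+\tau_o-\kappa/4)\mathbf 1.\tag{8}$$

The same bounds hold for $\Phi'$, with $\tau_o$ increased by $\gamma$ when $o=p'1$. Hence, for either map, an efficient point in a core of $o$ lies in $Y_o$.

Take $y\in\operatorname{Eff}\Phi$ with $\Phi(y)\le\Phi(x_{p1})$. We show that $y\in Y_{p1}$. Since $\varphi(y)\le\Phi(y)\le sv+(s/4)\mathbf 1$, we have

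$$\varphi_m(y)\le-3s/4,\qquad\varphi_1(y)\le5s/4.$$

The first inequality excludes points outside all cores, and also the balls of later stages. The second excludes the cores of earlier stages, where $\varphi_1\ge24s$. So $y$ lies in a core of a sheet $o$ of the present stage, with some word $p'$. By (8),

$$u_{p'}-u_p\le(V_{p1}-V_o+\tau_{p1}-\tau_o+\kappa/2)\mathbf 1.$$

Suppose that $p'\ne p$, with first difference at position $k\le L-1$. By (4), the scalar on the right is at most $\frac43ns^24^{-k}+5\beta<3ns^24^{-k}$, which contradicts (7). If $o=p0$, the left side is zero, while (6) bounds the scalar by $-\gamma/4+\kappa/2<0$. Therefore $o=p1$ and $y\in Y_{p1}$.

Now let $y'\in\operatorname{Eff}\Phi'$. We show that $|y-y'|\ge\Delta/8$ in each of three cases.

1. *The point $y'$ lies in a core of a sheet $o$ of the present stage.* By (6), $V_{p1}+\tau_{p1}+\gamma-\kappa/4>V_{p0}+\kappa/4$. So under $\Phi'$, the point $x_{p0}$ strictly dominates every point in a core of $p1$. Hence $o\ne p1$, and (5) gives $|y-y'|\ge\Delta/2$.

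2. *The point $y'$ lies in a ball of an earlier stage.* Then $|y'-c|\ge2s\sqrt n$, so $|y-y'|\ge s\sqrt n\ge\Delta$.

3. *The point $y'$ lies anywhere else.* Then $\varphi(y')\ge-\zeta^2\mathbf 1$. There is a point $c'$ within $\zeta$ of $c$ at which $\varphi$ and $\chi$ vanish: take $c$ itself if it lies in no ball, and otherwise a nearest boundary point of the ball containing it. Since $c'$ does not strictly dominate $y'$, we get $\lambda|y'-c|^2-\zeta^2\le\lambda\zeta^2$. So $|y'-c|\le2\zeta\le\Delta/8$, whereas $|y-c|\ge\Delta/4$ by (6).

We have shown that each stage has an event of probability at least $1/2$ on which

$$d_H(\operatorname{Eff}\varphi_K^\theta,\operatorname{Eff}\varphi^\theta)\ge\Delta/8.$$

By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/2$. Finally, $\Delta/8=2^{-L-O(\ell)}$, $K=qL+O(\ell)$ and $L=\ell^2$. So $(\Delta/8)^{1/K}\to2^{-1/q}$ along the stages. ∎

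## C. Both Parameters Must Be Random

**Fixed $b$.** Take $\mathcal A=\{-1,1\}$ and $\varphi(\alpha)=-b\alpha\mathbf 1$. For every $\lambda$, the two points have equal regularized values. So condition (a) of Theorem 1 fails.

**Fixed $\lambda$.** The quadratic term can be cancelled by a term in $\varphi$, so we may take $\lambda=0$. Let $\mathcal A=[-\frac12,\frac12]\cup\{-1,1\}$. Define $\varphi(1)=(0,-10)$, $\varphi(-1)=(-10,0)$, and $\varphi(\alpha)=(\alpha(1-\alpha),-\alpha(1+\alpha))$ on the interval.

Let $g=\varphi+b\alpha\mathbf 1$ with $|b|<1/2$. On the interval,

$$g_1(\alpha)-g_1(1)=(1-\alpha)(\alpha-b),\qquad g_2(\alpha)-g_2(-1)=(1+\alpha)(b-\alpha).$$

So every point of the interval is dominated by $1$ or by $-1$. The same identities show that $\alpha=b$ is weakly efficient. Hence condition (a) of Theorem 1 fails for every $|b|<1/2$.
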